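# The conditional gradient method need not converge for linear systems on a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Teboulle proved that the conditional gradient method with exact line search solves a convex linear system at a linear rate under Slater's condition. We show that without this condition the iterates need not converge at all, even on the unit simplex. For an explicit system of three equations in five unknowns, every starting point with a positive last coordinate produces a whole segment of limit points. Among feasible systems on polytopes, with ties broken in a fixed order, there is no example with fewer equations or of smaller dimension. Variants cover the short step rule and give limit sets of any dimension. For the step size $2/(k+2)$, we give a system satisfying Slater's condition on which convergence fails from every starting point.

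**Key words:** Conditional gradient, von Neumann's algorithm, Slater's condition, convergence of iterates, counterexamples

**AMS Classification numbers:** 90C05, 90C20, 90C25, 65K05

## 1 Introduction

Let $M$ be an $m\times n$ matrix, $g\in\mathbb R^m$, and $S\subset\mathbb R^n$ a compact convex set. We study the convex linear system

$$(I)\qquad Mx=g,\quad x\in S,$$

always assumed feasible, through the least squares problem

$$(OP)\qquad \min\{\tfrac12\|Mx-g\|^2:x\in S\}.$$

The conditional gradient method (CGM) of Frank and Wolfe [9] treats (OP) by minimizing one linear function over $S$ per iteration. On the unit simplex, with exact line search, it is von Neumann's algorithm [7]. Building on Epelman and Freund [8], Beck and Teboulle [3] proved that it converges linearly to a solution under Slater's condition. Without that condition, [3, Proposition 2.1 and Corollary 3.1] give two weaker statements: the residual is $O(1/\sqrt k)$, and every limit point is a solution. The slow rate is caused by zigzagging [6] and can be cured by adding away steps [11]. We ask whether the second statement can be improved to convergence of the iterates.

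The closest earlier work is that of Bolte, Combettes and Pauwels [4], who showed that the iterates of CGM may fail to converge under line search, short steps and predetermined steps. Their objectives are purpose-built smooth convex functions, obtained by the interpolation technique of [5]. This leaves open the original setting of Frank and Wolfe, a convex quadratic on a polytope. We know of no earlier counterexample there, apart from those created by switching at will between tied vertices.

Our main example is the following, with $S$ the unit simplex:

$$M=\begin{pmatrix}9&-9&-6&6&0\\3&3&-2&-2&0\\0&0&0&0&3\end{pmatrix},\qquad g=0. \tag{1}$$

Its solutions are $\frac15(2\xi,\,2-2\xi,\,3\xi,\,3-3\xi,\,0)$ with $0\le\xi\le1$. *With exact line search, from every starting point with $x_5>0$, and however ties between vertices are broken, the limit points of CGM are exactly the solutions with $2/9\le\xi\le7/9$.*

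The image of the simplex is a pyramid over a trapezoid whose diagonals cross at $g$. The method zigzags along one diagonal, slowly loses stability, and moves to the other. The phases grow geometrically in length, as in Shapley's example for fictitious play [12], so each moves the iterate by a fixed amount.

Section 2 gives two positive results. Under Slater's condition the length of the trajectory is at most logarithmic in the inverse Slater radius. With a fixed tie-breaking order, convergence holds on polytopes of dimension at most three. Section 3 analyzes (1) and its variants, which show that both results are sharp. Section 4 shows that with predetermined steps such as $2/(k+2)$, even Slater's condition does not give convergence.

Norms are Euclidean, $\Delta_n$ is the unit simplex of $\mathbb R^n$, and $\Omega$ is the set of limit points of the iterates. Slater's condition means that (I) has a solution in the relative interior of $S$. A step is called *late* if its index is sufficiently large.

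## 2 The method and two sufficient conditions for convergence

**CGM.** Choose $x^0\in S$. For $k=0,1,\dots$:

1. Set $v_k=g-Mx^k$, select $p^k\in\operatorname{argmin}_{p\in S}\langle v_k,g-Mp\rangle$, and set $w_k=g-Mp^k$.
2. Choose $\lambda_k\in[0,1]$ and set $x^{k+1}=x^k+\lambda_k(p^k-x^k)$.

On a polytope, $p^k$ is always a vertex, so on $\Delta_n$ we speak of the selected column of $M$. Ties are broken arbitrarily unless we specify the *least index rule*, which takes the first minimizer in a fixed ordering of the vertices. Except in Section 4, the method stops if $v_k=0$.

Feasibility gives $\langle v_k,w_k\rangle\le0$. Hence the exact line search step is

$$\lambda_k^*=\frac{\langle v_k,v_k-w_k\rangle}{\|v_k-w_k\|^2}\in(0,1], \tag{2}$$

and $\lambda_k^*<1$ unless $w_k=0$. The *short step*, used in [3, Lemma A.2], replaces the denominator by $\|M\|^2\|p^k-x^k\|^2$.

If $\lambda_k\le\lambda_k^*$, expanding $v_{k+1}=v_k+\lambda_k(w_k-v_k)$ gives

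$$\|v_k\|^2-\|v_{k+1}\|^2\ge\lambda_k\big(\|v_k\|^2-\langle v_k,w_k\rangle\big). \tag{3}$$

Also $\lambda_k^*\ge\|v_k\|^2/D^2$, where $D=\operatorname{diam}M(S)$. Thus $v_k\to0$ whenever $\lambda_k^*/2\le\lambda_k\le\lambda_k^*$. For the exact step we have, in addition,

$$\langle v_{k+1},w_k\rangle=\|v_{k+1}\|^2. \tag{4}$$

Under Slater's condition, $M(S)$ contains a ball of some radius $R>0$ about $g$, relative to its affine hull. The proof of [3, Proposition 3.1] gives an explicit value of $R$.

**Proposition 2.1** *If $M(S)$ contains such a ball and $0\le\lambda_k\le\lambda_k^*$, then*

$$\sum_k\|x^{k+1}-x^k\|\le2\operatorname{diam}(S)\,\ln\left(1+\frac{\|v_0\|}{R}\right).$$

*Proof.* Since $g+Rv_k/\|v_k\|\in M(S)$, we have $\langle v_k,w_k\rangle\le-R\|v_k\|$, which is the key inequality of [3]. The left side of (3) is at most $2\|v_k\|(\|v_k\|-\|v_{k+1}\|)$. Therefore

$$\lambda_k\le2\,\frac{\|v_k\|-\|v_{k+1}\|}{\|v_k\|+R}\le2\ln\frac{\|v_k\|+R}{\|v_{k+1}\|+R}.$$

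Sum over $k$. □

The next result, proved in the appendix, shows that (1) is as small as possible.

**Proposition 2.2** *Let $S$ be a polytope, and use exact line search and the least index rule. If $m\le2$ or $\dim S\le3$, then $\{x^k\}$ converges.*

Both of our main constructions end with the following observation.

**Lemma 2.1** *Let $\xi_0\in[0,1]$ and $\xi_{k+1}=(1-\lambda_k)\xi_k+\lambda_k\chi_k$, where $\chi_k\in\{0,1\}$ and $\lambda_k\to0$. Suppose that $\chi_k$ is alternately $0$ and $1$ on consecutive blocks $k_j\le k<k_{j+1}$. Put $\theta_j=\prod_{k_j\le k<k_{j+1}}(1-\lambda_k)$, and suppose that $\limsup_j|\theta_j-\theta|\le\varepsilon$ for some $\theta\in[0,1/2]$. Then the limit points of $\{\xi_k\}$ form an interval whose endpoints are within $2\varepsilon$ of $\theta/(1+\theta)$ and $1/(1+\theta)$.*

*Proof.* The numbers $e_j=|\xi_{k_j}-\chi_{k_j}|$ satisfy $e_{j+1}=1-\theta_je_j$. With $e=1/(1+\theta)$ we get $|e_{j+1}-e|\le\theta|e_j-e|+|\theta_j-\theta|$, so $\limsup|e_j-e|\le2\varepsilon$. The sequence $\xi_k$ is monotone on each block, its turning values are alternately $e_j$ and $1-e_j$, and its increments tend to zero. □

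## 3 Nonconvergence of CGM with line search

We first describe the method near the base of a pyramid. Let $S=\Delta_n$ and $g=0$. Let the columns of $M$ be $(b_1,0),\dots,(b_{n-1},0)$ and the apex $(0,1)$, where the $b_i\in\mathbb R^{m-1}$ are nonzero and have the origin in the interior of their convex hull. Write

$$Mx^k=(u_k,h_k),\qquad z_k=\frac{u_k}{h_k^2},\qquad \rho_k=\frac{h_k}{h_{k+1}}.$$

**Lemma 3.1** *Suppose that $h_0>0$ and $\lambda_k=\omega_k\lambda_k^*$ with $1/2\le\omega_k\le1$. Then the apex is never selected, $h_{k+1}=(1-\lambda_k)h_k>0$, $h_k\to0$ and $\lambda_k\to0$. Moreover, $\limsup\|z_k\|$ is bounded by a constant depending only on $M$. If $(b,0)$ is selected at step $k$, then*

$$z_{k+1}=\rho_kz_k+\mu_kb,\qquad \mu_k=\frac{\lambda_k}{h_{k+1}^2}=\omega_k\frac{1-\langle b,z_k\rangle}{\|b\|^2}+o(1). \tag{5}$$

*Proof.* The selected column minimizes the inner product with $(u_k,h_k)$. The apex gives $h_k>0$. The best base column satisfies $\langle b,u_k\rangle\le-c\|b\|\|u_k\|$ for a constant $c\in(0,1)$, so it is selected. By (2),

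$$\lambda_k^*=\frac{h_k^2+\|u_k\|^2-\langle b,u_k\rangle}{h_k^2+\|b-u_k\|^2}<1.$$

Hence $h_{k+1}=(1-\lambda_k)h_k>0$. Since $v_k\to0$, also $h_k\to0$ and $\lambda_k\to0$.

Dividing $u_{k+1}=(1-\lambda_k)u_k+\lambda_kb$ by $h_{k+1}^2$ gives the identity in (5). As $\|u_k\|^2/h_k^2=\langle u_k,z_k\rangle$, the estimate for $\mu_k$ holds with error $o(1+\|z_k\|)$. Furthermore,

$$\Big\|z_k-\omega_k\frac{\langle b,z_k\rangle}{\|b\|^2}b\Big\|^2\le\big(1-\tfrac34c^2\big)\|z_k\|^2.$$

Thus there are $\kappa<1$ and $C$, depending only on $M$, such that at every late step

$$\|z_{k+1}\|\le\kappa\|z_k\|+C. \tag{6}$$

This bounds $z_k$ and reduces the error to $o(1)$. □

For $\omega_k=1$, recursion (5) is asymptotically the relaxation method [10] for the inconsistent inequalities $\langle b_i,z\rangle\ge1$; see [1] for boundedness theorems for that method. The important feature here is the factor $\rho_k>1$. It tends to one, but its product diverges.

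Now fix $2/3\le\alpha\le\gamma\le4/5$, and take four vectors in the plane with

$$\|b_1\|^2=\|b_2\|^2=10,\qquad\langle b_1,b_2\rangle=-10\gamma,\qquad b_3=-\alpha b_1,\qquad b_4=-\alpha b_2.$$

Call the resulting $3\times5$ matrix $M_{\alpha,\gamma}$. The matrix in (1) is $3M_{2/3,4/5}$, and the factor $3$ does not affect the iterates. The solutions are

$$x(\xi)=\frac{1}{1+\alpha}\big(\alpha\xi,\ \alpha(1-\xi),\ \xi,\ 1-\xi,\ 0\big),\qquad0\le\xi\le1.$$

**Proposition 3.1** *Apply CGM to $M_{\alpha,\gamma}x=0$, $x\in\Delta_5$, from any point with $x_5^0>0$. If $\alpha=\gamma$, use the least index rule. Put $\theta=(\gamma-\alpha)/(1-\alpha\gamma)\in[0,2/7]$.*

*(i) With exact line search,*

$$\Omega=\Big\{x(\xi):\frac{\theta}{1+\theta}\le\xi\le\frac1{1+\theta}\Big\}.$$

*(ii) There is $\delta>0$, depending only on $\alpha$ and $\gamma$, such that $\{x^k\}$ does not converge for any steps satisfying $(1-\delta)\lambda_k^*\le\lambda_k\le\lambda_k^*$.*

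For (1) we have $\theta=2/7$. For $\alpha=\gamma$ we have $\theta=0$, so *every solution is a limit point*, including two with disjoint supports.

*Proof.* Let $\delta\ge0$ be small, with $\delta=0$ for part (i). Write $X\lesssim Y$ for $X\le Y+C\delta+o(1)$, where $C$ depends only on $\alpha$ and $\gamma$. Write $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$. All steps considered below are late.

Suppose that step $k-1$ used *diagonal $i$*, meaning $b_i$ or $-\alpha b_i$, where $\{i,i'\}=\{1,2\}$. Put

$$s_k=|\langle b_i,z_k\rangle|,\qquad t_k=\langle b_{i'}+\gamma b_i,z_k\rangle.$$

By (5), $\langle b_i,z_k\rangle\approx1$ after the long column $b_i$, and $\langle b_i,z_k\rangle\approx-1/\alpha$ after the short column $-\alpha b_i$. Comparing the four inner products with $z_k$ gives the following cases for step $k$, where $s=s_k$ and $t=t_k$. The last column of the table is exact, by (5) and the relation $b_{i'}+\gamma b_i\perp b_i$.

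| Case | Previous | Condition | Selected | $t_{k+1}/\rho_k$ |
|---|---|---|---|---|
| L1 | $b_i$ | $t\le(\gamma-\alpha)s$ | $b_{i'}$ | $\gamma t+(1-\gamma^2)s$ |
| L2 | $b_i$ | $(\gamma-\alpha)s\le t\le(1+\gamma)s$ | $-\alpha b_i$ | $t$ |
| L3 | $b_i$ | $t\ge(1+\gamma)s$ | $-\alpha b_{i'}$ | $\gamma t+(1-\gamma^2)s$ |
| S1 | $-\alpha b_i$ | $t\le-(1+\gamma)s$ | $b_{i'}$ | $\gamma t-(1-\gamma^2)s$ |
| S2 | $-\alpha b_i$ | $-(1+\gamma)s\le t\le(1/\alpha-\gamma)s$ | $b_i$ | $t$ |
| S3 | $-\alpha b_i$ | $t\ge(1/\alpha-\gamma)s$ | $-\alpha b_{i'}$ | $\gamma t-(1-\gamma^2)s$ |

In particular, $t_kh_k$ is constant while the method stays on one diagonal. Define

$$t_{\rm in}=\frac{\gamma-\alpha}{\alpha^2},\qquad t_{\rm out}=\frac{1-\alpha\gamma}{\alpha^2},$$

so that $0\le t_{\rm in}<t_{\rm out}\le5/4$.

*Step 1: L3 does not occur, and L2 occurs with bounded gaps.* A long column is selected only in cases L1, S1 and S2. These leave $t\lesssim1-\alpha\gamma$, $t<0$ and $t\lesssim t_{\rm out}$, respectively. Case L3 needs $t\gtrsim1+\gamma\ge5/3$, so it cannot follow.

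Each L1 step raises $t$ by more than $1/4$, and each S3 step lowers it by more than $1/4$. Since $t_k$ is bounded, runs of either kind have bounded length. A run of S3 steps is followed by S1 or S2, then by a possibly empty run of L1 steps, and then by L2. Hence there is $N$, depending only on the bound for $t_k$, such that any $N$ consecutive steps include an L2 step.

*Step 2: S3 occurs infinitely often.* Suppose not. After an L2 step we have $t\ge0$. This excludes S1 and is preserved by L1, L2 and S2. A further L1 step would give $t\gtrsim1-\gamma^2\ge9/25$. After that $t$ only increases, so L1, which needs $t\lesssim2/15$, cannot recur.

Eventually, then, only L2 and S2 occur, and $t_kh_k$ is constant. As $t_k$ is bounded and $h_k\to0$, the constant is zero. But L2 with $t=0$ requires $\alpha=\gamma$ and a tie with L1, which the least index rule resolves in favor of L1. This is a contradiction.

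*Step 3: after an S3 step, the next change of diagonal is again S3.* If step $k$ is S3, the table gives

$$t_{k+1}\ge(\gamma-\alpha)\frac{s_k}{\alpha},\qquad\text{where }\frac{s_k}{\alpha}\approx\frac1{\alpha^2}\ge\frac{25}{16}.$$

If $\alpha=\gamma$, the first inequality is strict, because a tie between S2 and S3 goes to S2. In all cases $t_{k+1}>\frac54(\gamma-\alpha)\ge0$. Until the next change of diagonal, $t$ increases. This excludes S1, and it excludes L1 because $s\approx1$ in that case.

*Step 4: the phases.* From now on the run consists of S3 steps and pairs S2, L2. By Steps 1 and 2, some S3 step $k$ directly follows such a pair. The conditions for S2 at time $k-2$ and S3 at time $k$, together with $\rho_k\to1$, give

$$t_k\approx t_{\rm out},\qquad t_{k+1}\approx\gamma t_{\rm out}-\frac{1-\gamma^2}{\alpha}=t_{\rm in}. \tag{7}$$

Since $t_{\rm in}<t_{\rm out}$, step $k+1$ is S2, so the next S3 step also follows a pair. By induction, (7) holds at all subsequent S3 times $k_1<k_2<\cdots$.

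The steps $k_j\le k<k_{j+1}$ use one diagonal, and the diagonals alternate with $j$. The constancy of $t_kh_k$ for $k_j<k\le k_{j+1}$ gives

$$\prod_{k_j\le k<k_{j+1}}(1-\lambda_k)=\frac{h_{k_{j+1}}}{h_{k_j}}=\frac{t_{k_j+1}}{\rho_{k_j}t_{k_{j+1}}}\approx\frac{t_{\rm in}}{t_{\rm out}}=\theta. \tag{8}$$

Apply Lemma 2.1 to $\xi_k=x_1^k+x_3^k$ with $\varepsilon=C\delta$. For small $\delta$ the resulting interval has positive length, which proves (ii). Every limit point of $\{x^k\}$ is a solution, and a solution is determined by $x_1+x_3$. Taking $\delta=0$ proves (i). □

**Remark 3.1** For $M_{2/3,4/5}$ with exact line search, (5) gives $\mu_k\to3/8$ along L2 steps and $\mu_k\to1/4$ along S2 steps. The S3 steps have density zero, and $h_{k+1}^{-2}-h_k^{-2}=(2-\lambda_k)\mu_k$. Hence

$$\|v_k\|^2\sim h_k^2\sim\frac{8}{5k},\qquad\frac{k_{j+1}}{k_j}\to\frac{49}{4},\qquad\lambda_k=O(1/k).$$

Taking arithmetic means of the iterates does not restore convergence. If the means converged, the means over the windows $[k,(1+\varepsilon)k]$ would have the same limit for each $\varepsilon>0$. But those are within $O(\varepsilon)$ of $x^k$.

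Part (ii) transfers the example to the short step.

**Corollary 3.1** *There is a simplex $S\subset\mathbb R^4$ on which CGM with the short step, applied to $\frac12(x_1^2+x_2^2+x_3^2)$, fails to converge from every interior starting point.*

*Proof.* Let $S$ be the image of $\Delta_5$ under $x\mapsto(M_{2/3,4/5}x,\ \sigma(x_1+x_3))$, where $\sigma>0$. This map is injective on $\Delta_5$. The new matrix is the projection onto the first three coordinates and has norm one. On $S$,

$$\|v_k-w_k\|^2\le\|p^k-x^k\|^2\le\|v_k-w_k\|^2+\sigma^2.$$

Since $\|v_k-w_k\|\ge\|w_k\|\ge1$, the short step lies between $\lambda_k^*/(1+\sigma^2)$ and $\lambda_k^*$. Take $\sigma^2\le\delta$ and apply Proposition 3.1(ii) to the barycentric coordinates. □

The restriction on the starting point can be removed at the cost of three more unknowns.

**Corollary 3.2** *There is a feasible system of three equations on $\Delta_8$ for which CGM with exact line search fails to converge from every starting point that is not a solution.*

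*Proof.* Take $g=0$, the vectors $b_i$ of $M_{2/3,4/5}$, the lower columns $(b_i,0)$, and the upper columns $((1+\sigma)b_i,1)$, where $0<\sigma\le1$. Put $\phi(u)=-\min_i\langle b_i,u\rangle$, so that $c\|u\|\le\phi(u)\le4\|u\|$ for some $c>0$. An upper column is selected if $\sigma\phi(u_k)>h_k$, and only if $\sigma\phi(u_k)\ge h_k$. Thus $h_k>0$ for all $k\ge1$.

After an upper step, $h_{k+1}\ge\lambda_k\ge\phi(u_k)/D^2$ and $\|u_{k+1}\|\le\|v_k\|\le5\|u_k\|$. Hence $\|u_{k+1}\|\le C_0h_{k+1}$, with $C_0$ independent of $\sigma$. A late lower step preserves this inequality, because (6) gives

$$\|u_{k+1}\|/h_{k+1}\le\kappa\|u_k\|/h_k+Ch_k.$$

If $4\sigma C_0<1$, the inequality excludes upper steps. So there are only finitely many of them, and afterwards the proof of Proposition 3.1 applies. □

When Slater's condition is restored, the oscillation persists for a long time. This shows that the logarithm in Proposition 2.1 is necessary.

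**Corollary 3.3** *Append the column $(0,0,-\eta)$ to $M_{2/3,4/5}$, where $0<\eta\le1$. The resulting system on $\Delta_6$ satisfies Slater's condition with $R\ge c\eta$ for a constant $c>0$. Use exact line search and the least index rule from $(\frac15,\dots,\frac15,0)$. As $\eta\to0$, the quantity $x_1^k+x_3^k$ crosses the interval $[1/4,3/4]$ at least $(1-o(1))\ln(1/\eta)/\ln(7/2)$ times.*

*Proof.* The image of $\Delta_6$ contains $\eta$ times the bipyramid obtained for $\eta=1$, which has the origin in its interior. Interior points of the image come from relative interior points of $\Delta_6$. This proves the first claim.

The new column has inner product $-\eta h_k$ with $Mx^k$. For small $\eta$ it is not selected at $k=0$, since $u_0\ne0$. For $k\ge1$, (4) shows that the column opposite to the one just used has inner product at most $-\frac23h_k^2$. The run therefore agrees with the run on $\Delta_5$ as long as $h_k>3\eta/2$. The count follows from (8) and Proposition 3.1(i). □

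Several trapezoids can also oscillate at once, with incommensurable periods. This gives the next result, proved in the appendix.

**Proposition 3.2** *For every $d\ge1$ there is a feasible system of $2d+1$ equations on $\Delta_{4d+1}$, with real coefficients, such that for CGM with exact line search from the barycenter, $\Omega$ is a $d$-dimensional box.*

## 4 Nonconvergence of CGM with predetermined steps

Proposition 2.1 depends on the inequality $\lambda_k\le\lambda_k^*$. To see what happens without it, take $S=\Delta_5$ and

$$M=\begin{pmatrix}6&-6&6&-6&7\\2&-2&-2&2&0\end{pmatrix},\qquad g=0. \tag{9}$$

The solution $\frac1{30}(1,8,1,8,12)$ is a Slater point. In this section CGM is run without a stopping test.

**Proposition 4.1** *Let $\lambda_k\in(0,1]$ satisfy $\lambda_k\to0$ and $1/\lambda_{k+1}-1/\lambda_k\to\nu\in[0,1)$. Put $\theta=2^{-1/(1-\nu)}$. For system (9), from every starting point,*

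$$\Omega=\Big\{\tfrac12(\xi,\ \xi,\ 1-\xi,\ 1-\xi,\ 0):\frac{\theta}{1+\theta}\le\xi\le\frac1{1+\theta}\Big\}.$$

This covers $\lambda_k=\ell/(k+\ell)$ for $\ell>1$ and $\lambda_k=(k+1)^{-a}$ for $0<a<1$. For $2/(k+2)$ the interval is $[1/5,4/5]$.

*Proof.* We may discard finitely many steps, so assume $\lambda_k<1$. Put

$$\pi_k=\prod_{i<k}(1-\lambda_i),\qquad\beta_k=\frac{\lambda_k}{\pi_{k+1}},\qquad d_k=\beta_{k+1}-\beta_k.$$

The hypotheses give $\sum\lambda_k=\infty$, $\lambda_{k+1}/\lambda_k\to1$, and

$$\frac{\beta_{k+1}}{\beta_k}=\frac{\lambda_{k+1}}{\lambda_k(1-\lambda_{k+1})}=1+(1-\nu+o(1))\lambda_k. \tag{10}$$

Thus we may assume $d_k>0$. We also have $\beta_k\to\infty$, $d_k=o(\beta_k)$ and $d_{k+1}/d_k\to1$.

Write $v_k=\pi_k(6A_k,2B_k)$. Call the first four columns *corners* and the fifth the *tip*. The method compares $36|A_k|+4|B_k|$ with $42A_k$. Hence the tip is selected if $A_k>\frac23|B_k|$, and only if $A_k\ge\frac23|B_k|$. The updates are

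$$(A_{k+1},B_{k+1})=\begin{cases}(A_k-\beta_k\operatorname{sgn}A_k,\ B_k-\beta_k\operatorname{sgn}B_k)&\text{at a corner step},\\(A_k-\frac76\beta_k,\ B_k)&\text{at a tip step},\end{cases}$$

where $\operatorname{sgn}0$ may be either $1$ or $-1$.

*Step 1: $\liminf|B_k|/\beta_k\ge1/3$.* If $A_k>0$ then $A_{k+1}\le A_k-\beta_k$, and otherwise $A_{k+1}\le\beta_k$. So eventually $A_k<\beta_k$. A late tip step then makes $A$ negative and is followed by a corner step. Consecutive late corner times $l_1<l_2<\cdots$ therefore differ by $1$ or $2$.

The numbers $e_i=|B_{l_i}|$ satisfy $e_{i+1}=|e_i-\beta_{l_i}|$. Eventually $e_i\le\beta_{l_i}$, and then

$$e_{i+2}-e_i=\beta_{l_{i+1}}-\beta_{l_i}=\Big(\frac{l_{i+1}-l_i}{l_{i+2}-l_i}+o(1)\Big)(\beta_{l_{i+2}}-\beta_{l_i}). \tag{11}$$

The fraction is at least $1/3$. Summing over each parity class of $i$ proves the claim, since tip steps leave $B$ unchanged.

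*Step 2: $A_k$ alternates in sign, and $|B_k|/\beta_k\to1/2$.* At a late tip step, Step 1 gives $A_k\ge(\frac29-o(1))\beta_k>\frac16\beta_k$. Thus for any late $k$ with $A_k>0$ we have $A_{k+1}<0$ and

$$A_{k+2}=\begin{cases}A_k+d_k>0&\text{if step }k\text{ selects a corner},\\A_k+d_k-\frac16\beta_k>0&\text{if it selects the tip}.\end{cases}$$

Such a $k$ exists: negative values of $A_k$ increase by $\beta_k$, and a late zero is followed by a positive value within two steps. So the late times with $A_k>0$ form one parity class $K$, which contains all late tip times $k_1<k_2<\cdots$. Summing the last display gives

$$A_k=\tfrac12\beta_k-\tfrac16T_k+o(\beta_k)\quad(k\in K),\qquad T_k:=\sum_{k_j<k}\beta_{k_j}. \tag{12}$$

As $A_k>0$ on $K$, we get $T_k=O(\beta_k)$, and hence $\sum_{k_j<k}d_{k_j}=o(\beta_k)$. The terms of (11) whose time interval contains a tip step therefore contribute $o(\beta_k)$ in total up to time $k$. In all other terms the fraction is $1/2$. Thus $|B_k|/\beta_k\to1/2$.

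*Step 3: the phases.* By (12) and Step 2,

$$T_k\le(1+o(1))\beta_k\ \text{ at tip times},\qquad T_k\ge(1-o(1))\beta_k\ \text{ at the other times in }K.$$

The second inequality shows that there are infinitely many tip times. The first shows that three consecutive late elements of $K$ cannot all be tip times.

Take a late tip time $k$ such that $k-2$ is not one. Then $T_k=T_{k-2}\sim\beta_k$, so $T_{k+2}\sim2\beta_k$, and $k+2$ is not a tip time. By induction all later tip times are of this kind. Consequently $\beta_{k_{j+1}}\sim T_{k_{j+1}}\sim2\beta_{k_j}$. By (10), $\ln(\beta_{k+1}/\beta_k)\sim(1-\nu)\ln(\pi_k/\pi_{k+1})$, and therefore $\pi_{k_{j+1}}/\pi_{k_j}\to\theta$.

A late corner step reverses the signs of both $A$ and $B$, while a tip step reverses only that of $A$. Corner steps use columns 1 and 2 when $AB>0$, and columns 3 and 4 when $AB<0$. So the two pairs alternate from one interval $(k_j,k_{j+1})$ to the next.

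Finally, $v_k$ and $x_5^k$ are $O(\pi_k\beta_k)=O(\lambda_k)$. Every limit point is thus a solution with $x_5=0$, and so has the stated form for some $\xi\in[0,1]$. Count each tip step with the pair that follows it. This changes the weight $x_1^k+x_2^k$ by at most $x_5^k\to0$, and Lemma 2.1 gives the range of $\xi$. □

**Remark 4.1** The value $\nu=1$ cannot be included. For $\lambda_k=1/(k+1)$, CGM is the herding algorithm [2], and $V_k=kv_k$ satisfies $V_{k+1}=V_k+w_k$. On (9) these are integer vectors, and they are bounded because $\langle V_k,w_k\rangle\le-R\|V_k\|$. Under the least index rule the selected vertices are therefore eventually periodic, so their averages $x^k$ converge.

## A Appendix

**Proof of Proposition 2.2.** If $\dim S=\dim M(S)$, the solution is unique and there is nothing to prove. Otherwise the polytope $P=g-M(S)$ has dimension at most two. Assume that the method does not stop, and let $F$ be the face of $P$ containing $0$ in its relative interior. If $F=P$, Proposition 2.1 applies. So let $F$ be a proper face, and let $\phi$ be a linear functional that is nonnegative on $P$ and vanishes there exactly on $F$.

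Write $x^k=\pi_kx^0+\sum_pc_k(p)p$, where $c_k(p)$ is the weight accumulated by the vertex $p$. The sequence $\pi_k$ is monotone and hence converges. Since $\phi(v_k)\to0$, we have $c_k(p)\to0$ unless $g-Mp\in F$. Among vertices with the same image, the least index rule uses only one. If $F=\{0\}$, at most one weight remains, and it converges because all the weights sum to one.

Suppose now that $F$ is an edge. If $w_{k+1}$ lies in its relative interior, then $v_{k+1}$ is normal to $F$. As $P$ is planar, (4) gives $\phi(w_k)=\phi(v_{k+1})>0$. This is impossible for large $k$, since $\phi(w_k)$ takes finitely many values and $v_{k+1}\to0$. The weights of vertices mapped into the relative interior of $F$ are therefore eventually monotone. Only the weights at the two endpoints of $F$ remain. Their sum and their contribution to $v_k$ both converge, so each of them converges. □

**Proof of Proposition 3.2.** Put $\alpha=2/3$. Choose $\gamma_1,\dots,\gamma_d\in(2/3,4/5]$ so that the numbers $1/\ln\theta_l$, where $\theta_l=(\gamma_l-\alpha)/(1-\alpha\gamma_l)$, are linearly independent over $\mathbb Q$. Place the corresponding $d$ trapezoids in mutually orthogonal planes of $\mathbb R^{2d}$ and add one apex. Lemma 3.1 applies.

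The component $u_k^l$ of $u_k$ in plane $l$ is nonzero at the barycenter. By (4), it is also nonzero after each step in that plane. While the plane is idle, $h_kz_k^l$ is constant. Since $z_k$ is bounded and $h_k\to0$, every plane is used infinitely often.

Define the *score* of plane $l$ as the maximum of $-\langle b,u_k^l\rangle/\|v_k\|^2$ over its four vectors $b$. The method selects a plane of largest score. By (4) and (3):

(a) Just after a step in a plane, its score is at least $\alpha$. It equals $\alpha$ if the next step in that plane is L2, and it is at least $1/\alpha$ after a short column.

(b) At each step, the scores of all idle planes are multiplied by the same factor $(1-\lambda_k)\|v_k\|^2/\|v_{k+1}\|^2>1$. This factor tends to one, because $\|v_k\|\sim h_k$.

The table of Section 3 describes the successive steps in each plane, with $\rho$ now the ratio of the heights $h$ at two such steps. The estimates for $s$ and $\rho$ remain valid whenever these steps are a bounded time apart.

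Suppose that a plane is idle during $d(N+2)$ consecutive late steps, with $N$ as in Step 1 of Proposition 3.1. Another plane makes at least $N+2$ of these steps, and one of them after the first two is L2. By (a) and (b), its score at that moment is smaller than that of the idle plane, a contradiction. Idle periods are therefore bounded, and Steps 1–4 of Proposition 3.1 apply to each plane. In the time variable $\tau=\ln(1/h)$, the lengths of the phases of plane $l$ tend to $\ln(1/\theta_l)$.

A plane waiting for an L2 step has score $\alpha+o(1)$. Hence each late visit to a plane, consisting of L2, possibly S3, and S2, is completed without interruption. By (a) and (b), the plane that has waited longest is visited next. So the planes are visited cyclically. By (5), the limits of $\mu_k$ along L2 and S2 steps do not depend on the plane. In a round without S3 steps, each plane thus occupies a fraction $1/d+o(1)$ of the $\tau$-time. The lengths of the rounds tend to zero, and there are boundedly many S3 steps per unit of $\tau$.

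Put $\tau_k=\ln(1/h_k)$ and $p(\tau)=p^k$ for $\tau_k\le\tau<\tau_{k+1}$. The update rule gives

$$x^k=e^{\tau_0-\tau_k}x^0+\int_{\tau_0}^{\tau_k}e^{\tau-\tau_k}p(\tau)\,d\tau.$$

The total weight of each plane therefore tends to $1/d$. The weight of the first diagonal of plane $l$ is

$$\xi_k^l=\frac1d\int_{\tau_0}^{\tau_k}e^{\tau-\tau_k}\chi_l(\tau)\,d\tau+o(1),$$

where $\chi_l$ is the indicator of the phases on that diagonal. On late $\tau$-windows of any fixed length, $\xi^l$ is thus within $o(1)$ of a translate of one continuous function with period $2\ln(1/\theta_l)$ and range

$$I_l=\frac1d\Big[\frac{\theta_l}{1+\theta_l},\ \frac1{1+\theta_l}\Big].$$

The $d$ frequencies are rationally independent. By Kronecker's theorem, for each $\varepsilon>0$, every sufficiently long orbit segment of the corresponding linear flow on the torus is $\varepsilon$-dense. The limit set of $(\xi_k^1,\dots,\xi_k^d)$ is consequently $I_1\times\dots\times I_d$. A solution is determined linearly by its weights on the $2d$ diagonals, so $\Omega$ is a $d$-dimensional box. □
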